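\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cL}{\mathcal{L}_\Omega}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Lg}{Lg}

\title{When Is Order Preservation Enough?\\ Sharp Consistency Guarantees for Softmax-family Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Softmax, Sparsemax and $\alpha$-Entmax are \textbf{Fenchel--Young losses} whose prediction mappings never invert two logits. Pu, Lian and Chen state that this property suffices for Top-$k$ calibration and DCG-consistency. We replace their statement by a \textbf{necessary and sufficient condition}, valid for every continuous convex regularizer, and show that order preservation needs an additional hypothesis. We then determine the \textbf{best possible regret bounds}. For a class of regularizers that runs from Softmax to Sparsemax, we find the Top-$k$ bound exactly. We find the DCG@$K$ bound up to universal constants, for every cutoff, number of classes and excess risk $\eps$. For Softmax we obtain the exact bound for every positional metric. In the worst case over the number of classes, the DCG regret is $\Theta(\sqrt\eps)$ for Softmax but $(\alpha-1+o(1))/\log_2(1/\eps)$ for $\alpha$-Entmax. Sparsity does not force this gap: we identify the curvature threshold for the square-root rate and give a sparse loss that meets it.
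\end{abstract}

\section{Introduction}

The \textbf{Fenchel--Young} (F-Y) construction \cite{blondel2020} turns a convex regularizer into a loss and a prediction mapping. It produces the Softmax loss as well as the sparse alternatives Sparsemax \cite{martins} and $\alpha$-Entmax \cite{peters}. These losses are often trained on very large label sets and evaluated by Top-$k$ accuracy or DCG.

Pu, Lian and Chen \cite{pu} compare the family through \textbf{order preservation}. Softmax preserves the order of the logits strictly (SOP), and the sparse mappings preserve it weakly (WOP). Their main theorem \cite[Theorem 3.6]{pu} says that an F-Y loss with a WOP mapping is Top-$k$ calibrated and DCG-consistent. Two questions remain. Which F-Y losses are consistent? And how much metric regret can remain when the excess surrogate risk is $\eps$?

Square-root bounds are known \cite{ravikumar,calauzenes,blondel2019,mao}, but they do not settle the second question for large label sets. For $\alpha$-Entmax with $C$ classes, the route through the sharp Pinsker inequality \cite{beretta} gives a DCG bound of order $\sqrt{C^{\alpha-1}\eps}$, which is vacuous once $\eps\gg C^{1-\alpha}$. For Softmax, the Top-$k$ bound of \cite{mao,cortes} grows linearly in $k$.

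This paper makes the following contributions.
\begin{itemize}
\item We \textbf{characterize consistency} without assuming symmetry, smoothness or strict convexity (Theorem~\ref{thm:char}). We also give an inconsistent WOP loss, so the theorem of \cite{pu} needs the extra hypothesis that we identify.
\item We compute the \textbf{exact Top-$k$ bound} for a class of regularizers containing Softmax, Sparsemax and $\alpha$-Entmax with $1<\alpha\le2$ (Theorem~\ref{thm:topk}). For Softmax we compute the exact bound for \textbf{all positional metrics} (Theorem~\ref{thm:softmax}).
\item As our main result, we prove \textbf{matching upper and lower bounds for DCG@$K$} over the same class, with constants independent of every parameter (Theorem~\ref{thm:dcg}).
\item We deduce an \textbf{exponential separation} between Softmax and $\alpha$-Entmax, and construct a sparse loss with the DCG rate of Softmax (Section~\ref{sec:sparse}).
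\end{itemize}
Table~\ref{tab:summary} lists the resulting rates.

\begin{table}[h]
\centering
\caption{Worst-case regret at excess risk $\eps\le\frac12$, up to universal constants. Top-$k$ entries assume $2k\le C$ and are capped at $1$.}
\label{tab:summary}
\begin{tabular}{lcccc}
\toprule
\textbf{Property} & \textbf{Softmax} & \textbf{Sparsemax} & \textbf{$\alpha$-Entmax} & \textbf{Proposition~\ref{prop:sparse}}\\
\midrule
Ordering & SOP & WOP & WOP & WOP\\
Top-$k$ & $\sqrt\eps$ & $\sqrt{k\eps}$ & $\sqrt{k^{\alpha-1}\eps}$ & $\sqrt{\eps\log^3(2k)}$\\
DCG, worst $C$ & $\sqrt\eps$ & $\frac1{\log(1/\eps)}$ & $\sqrt\eps+\frac{\alpha-1}{\log(1/\eps)}$ & $\sqrt\eps$\\
\bottomrule
\end{tabular}
\end{table}

\section{Foundations}

\subsection{Preliminaries}

Let $C\ge2$, let $[m]=\{1,\dots,m\}$, and let $\Delta^C$ be the probability simplex. We write $a\lesssim b$ if $a\le cb$ for a \emph{universal} constant $c$, and $a\asymp b$ if also $b\lesssim a$.

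A \emph{regularizer} is a continuous convex function $\Omega:\Delta^C\to\R$. Its conjugate and its F-Y loss are
\[
\Omega^*(s)=\max_{p\in\Delta^C}\{\langle s,p\rangle-\Omega(p)\},\qquad
\cL(\eta,s)=\Omega(\eta)+\Omega^*(s)-\langle s,\eta\rangle .
\]
If the maximizer is always unique, then $\Omega^*$ is differentiable and the maximizer is $\hat p(s)=\nabla\Omega^*(s)$. Biconjugation gives $\inf_s\cL(\eta,s)=0$. Hence $\cL(\eta,s)$ is the conditional excess risk of the logits $s$ when the one-hot label has conditional distribution $\eta$.

Following \cite{pu}, $\hat p$ is \textbf{SOP} if $s_i>s_j\Leftrightarrow\hat p_i(s)>\hat p_j(s)$. It is \textbf{WOP} if $s_i>s_j\Rightarrow\hat p_i(s)\ge\hat p_j(s)$, with equality in at least one such case.

\subsection{Evaluation Metrics}

A permutation $\pi$ \emph{sorts} $s$ if $s_{\pi(1)}\ge\dots\ge s_{\pi(C)}$. A \emph{positional metric} has weights $w_1\ge\dots\ge w_C$ and regret
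\[
\Reg_w(\eta,\pi)=\sum_r w_r\big(\eta_{(r)}-\eta_{\pi(r)}\big),
\]
where $\eta_{(r)}$ is the $r$-th largest entry of $\eta$. Top-$k$ accuracy has $w_r=\mathbf 1\{r\le k\}$, and we denote its regret by $R_k\in[0,1]$. Put $d(x)=1/\log_2(1+x)$ and $d_r=d(r)$. Then DCG@$K$ has $w_r=d_r\mathbf 1\{r\le K\}$, and DCG is the case $K=C$. Summation by parts gives
\begin{equation}\label{eq:abel}
\Reg_w=\sum_{k<C}(w_k-w_{k+1})R_k .
\end{equation}

\subsection{Calibration and Regret Transfer}

As in \cite{yang}, a loss is \emph{calibrated} for $w$ if, for each $\eta$, the value $\cL(\eta,s)$ is bounded away from $0$ over all $s$ sorted by some $\pi$ of positive regret. It is \emph{consistent} if, under every data distribution, vanishing excess surrogate risk implies vanishing expected regret.

\begin{definition}[Transfer function]
For $\eps>0$, let
\[
\Gamma_w(\eps)=\sup\{\E\Reg_w(\eta,\pi):\ \E\cL(\eta,s)\le\eps\},
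\]
where the supremum is over random triples $(\eta,s,\pi)$ in which $\pi$ sorts $s$. We write $\Gamma_k$ for Top-$k$, so that $\Gamma_C=0$.
\end{definition}

Thus $\Gamma_w$ is the smallest regret bound valid for all distributions and scorers. It is bounded and nondecreasing. Mixing triples shows that it is concave, hence continuous on $(0,\infty)$. Tie-breaking is immaterial, because an arbitrarily small perturbation of $s$ makes $\pi$ its only sorting. The condition $\Gamma_w(0+)=0$ implies consistency. Consistency implies calibration, by considering a single input.

\textbf{Multi-hot labels.} Given gains $G=G(y)\in\R_+^C$, use the loss $\|G\|_1\cL(G/\|G\|_1,s)$, taken to be $0$ if $G=0$. Put $m(x)=\E[\|G\|_1\mid x]$ and $\eta=\E[G\mid x]/m(x)$. The conditional excess risk is $m\cL(\eta,s)$ and the conditional regret is $m\Reg_w(\eta,\pi)$. Reweighting the inputs by $m/M$, where $M=\E m$, gives the bound $M\Gamma_w(\eps/M)$. The choices $G=y$, $y/k$, $y/\|y\|_1$ and $y/\mathrm{IDCG}(y)$ cover DCG, Precision@$k$, Recall@$k$ and NDCG. This is the label standardization of \cite{ravikumar,buffoni}.

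\subsection{Admissible Regularizers}

\begin{definition}
A regularizer is \emph{admissible} if $\Omega(p)=\sum_i\varphi(p_i)$, where $\varphi\in C[0,1]\cap C^2(0,1]$, $\varphi(0)=0$, $\varphi''>0$, and
\[
\varphi''(t)\ \text{is nonincreasing},\qquad h(t):=t\varphi''(t)\ \text{is nondecreasing}.
\]
\end{definition}

Softmax has $\varphi(t)=t\ln t$ and $h=1$. For $1<\alpha\le2$, $\alpha$-Entmax has $\varphi(t)=(t^\alpha-t)/(\alpha(\alpha-1))$ and $h(t)=t^{\alpha-1}$. Sparsemax is the case $\alpha=2$. So Softmax has constant $h$, and Sparsemax has constant $\varphi''$.

\section{Main Results}

\subsection{Characterization of Consistent Fenchel--Young Losses}

Let $\eta^{ij}$ be $\eta$ with its $i$-th and $j$-th entries replaced by their mean.

\begin{theorem}[Necessary and sufficient condition]\label{thm:char}
For every regularizer $\Omega$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\cL$ is Top-$k$ calibrated for all $1\le k<C$.
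\item[(b)] $\cL$ is DCG-consistent.
\item[(c)] $\Gamma_w(0+)=0$ for every positional metric $w$.
\item[(d)] $\Omega(\eta^{ij})<\Omega(\eta)$ whenever $\eta_i\ne\eta_j$.
\end{enumerate}
If $\Omega^*$ is differentiable, they are also equivalent to
\begin{enumerate}
\item[(e)] $\hat p$ is SOP or WOP, and $\Omega$ is nonconstant on every nondegenerate segment in $\Delta^C$ parallel to some $e_i-e_j$.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{app:char}. \end{proof}

For strictly convex $\Omega$, this proves the theorem of \cite{pu} together with its converse. In general the second half of (e) cannot be dropped.

\begin{proposition}[WOP alone is not sufficient]\label{prop:counter}
Let $C\ge3$ and $\Omega(p)=-(\prod_ip_i)^{1/C}-\min_ip_i$. Then $\Omega^*$ is differentiable and $\hat p$ is WOP. The loss is not DCG-consistent, and it is not Top-$k$ calibrated for any $k\le C-2$.
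\end{proposition}
\begin{proof} See Appendix~\ref{app:char}. \end{proof}

The argument in \cite{pu} examines exact minimizers of the conditional risk. In this example the failure occurs along minimizing sequences, at label distributions for which no minimizer exists.

\subsection{Exact Regret Bounds}

\begin{theorem}[Top-$k$]\label{thm:topk}
Let $\Omega$ be admissible, $1\le k<C$ and $n=\min(2k,C)$. For $t\in[0,1]$ define
\[
\psi_k(t)=\min\Big\{\sum_{r\le n}\varphi(x_r)-n\varphi(1/n):\ x\in\Delta^n,\ \sum_{r>k}x_r-\sum_{r\le n-k}x_r\ge t\Big\}.
\]
Then $\Gamma_k(\eps)=\max\{t\in[0,1]:\psi_k(t)\le\eps\}$. If $2k\le C$, then
\begin{equation}\label{eq:psi}
\psi_k(t)=k\Big[\varphi\big(\tfrac{1+t}{2k}\big)+\varphi\big(\tfrac{1-t}{2k}\big)-2\varphi\big(\tfrac1{2k}\big)\Big],
\qquad \tfrac14t^2h\big(\tfrac1{2k}\big)\le\psi_k(t)\le t^2h\big(\tfrac1{2k}\big).
\end{equation}
\end{theorem}
\begin{proof} See Appendix~\ref{app:topk}. \end{proof}

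When $2k\le C$, Sparsemax has $\Gamma_k(\eps)=\min\{1,2\sqrt{k\eps}\}$. Softmax has $\psi_k(t)=\psi(t):=\frac{1+t}2\ln(1+t)+\frac{1-t}2\ln(1-t)$. For unrestricted scorers, the factor $k$ in the bound $k\psi^{-1}(\eps)$ of \cite{mao,cortes} can therefore be removed, and the resulting bound is optimal.

Summing these bounds through \eqref{eq:abel} need not be sharp, since different cutoffs have different worst cases. For Softmax the joint worst case can be found exactly.

\begin{theorem}[Softmax, all positional metrics]\label{thm:softmax}
For the Softmax loss and every positional metric $w$,
\[
\Gamma_w(\eps)=\inf_{\lambda>0}\frac{\eps+\Lambda_w(\lambda)}{\lambda},\qquad
\Lambda_w(\lambda)=\max_{m\in[C]}\ln\Big(\frac1m\sum_{r=1}^m\cosh\big(\lambda(w_r-w_{m+1-r})\big)\Big).
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:softmax}. \end{proof}

Since $\cosh x\le e^{x^2/2}$, this gives $\Gamma_w(\eps)\le(w_1-w_C)\sqrt{2\eps}$.

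\subsection{Optimal DCG Bounds for the Whole Family}

The DCG bound depends on the curvature of the regularizer at each dyadic scale. For $K\ge2$, put $J=\lfloor\log_2K\rfloor$, $h_j=h(2^{-j})$ and $\ell_j=\min(j,J+1-j)$. Define
\begin{equation}\label{eq:Phi}
\Phi_K(\eps)=\max_{1\le j\le J}\ \frac1{j^2}\min\Big\{\ell_j,\ \max\Big(\sqrt{\eps/h_j},\ \eps/h_j\Big)\Big\}.
\end{equation}

\begin{theorem}[Main theorem]\label{thm:dcg}
For every admissible $\Omega$, all $2\le K\le C$ and all $\eps>0$,
\[
\Gamma_{\mathrm{DCG}@K}(\eps)\ \asymp\ \Phi_K(\eps)+d_K\,\Gamma_K(\eps).
\]
In particular $\Gamma_{\mathrm{DCG}}\asymp\Phi_C$. The constants do not depend on $\varphi$, $K$, $C$ or $\eps$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:dcg}. \end{proof}

The two expressions inside the inner maximum correspond to two kinds of error. The square root comes from misordering $2^j$ items of nearly equal probability. The linear term comes from pushing $2^{j-1}$ relevant items down through several dyadic scales. The upper bound shows that combining errors across scales gains at most a constant factor. The term $d_K\Gamma_K$ accounts for the cutoff and is given by Theorem~\ref{thm:topk}.

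\subsection{The Statistical Price of Sparsity}\label{sec:sparse}

Fix $\varphi$, and let $\Gamma_\infty(\eps)=\sup_C\Gamma_{\mathrm{DCG}}(\eps)$ be the best DCG bound that does not depend on the number of classes. The next three results are proved in Appendix~\ref{app:cor}.

\begin{corollary}[$\alpha$-Entmax]\label{cor:entmax}
Uniformly over $1<\alpha\le2$,
\begin{align*}
\Gamma_{\mathrm{DCG}}(\eps)&\asymp\sqrt\eps\,\Big(1+\frac{C^{(\alpha-1)/2}}{\log^2C}\Big)&&\text{for }\eps\le C^{1-\alpha},\\
\Gamma_\infty(\eps)&\asymp\sqrt\eps+\frac{\alpha-1}{\log(1/\eps)}&&\text{for }\eps\le\tfrac12.
\end{align*}
For fixed $\alpha$, $\ \lim_{\eps\to0}\Gamma_\infty(\eps)\log_2(1/\eps)=\alpha-1$.
\end{corollary}

To guarantee DCG regret at most $t$ for all $C$, excess risk $t^2/2$ suffices for Softmax. For $\alpha$-Entmax it must be as small as $2^{-(\alpha-1+o(1))/t}$ as $t\to0$. Multiplying the loss by a constant does not affect this separation.

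\begin{corollary}[Curvature threshold]\label{cor:threshold}
For every admissible $\varphi$ and $0<\gamma\le\frac12$,
\[
\sup_{\eps>0}\frac{\Gamma_\infty(\eps)}{\eps^\gamma}\ \asymp\ \Big(\inf_{j\ge1}j^{1+1/\gamma}h_j\Big)^{-\gamma}.
\]
In particular, $\Gamma_\infty(\eps)=O(\sqrt\eps)$ if and only if $\inf_{0<t\le1}t\ln^3(e/t)\,\varphi''(t)>0$.
\end{corollary}

The threshold curvature $1/(t\ln^3(e/t))$ is integrable at $0$, which leaves room for a sparse mapping.

\begin{proposition}[A sparse loss with the DCG rate of Softmax]\label{prop:sparse}
Let $\varphi(0)=0$ and $\varphi'(t)=\frac32\big(1+\frac13\ln\frac1t\big)^{-2}$. This regularizer is admissible, and $\Gamma_\infty(\eps)\asymp\min\{1,\sqrt\eps\}$. Its prediction mapping is
\[
\hat p_i(s)=\begin{cases}\exp\Big(3-\sqrt{\tfrac{27}{2(s_i-\tau)}}\Big),&s_i>\tau,\\ 0,&s_i\le\tau,\end{cases}
\]
where $\tau$ normalizes the sum to $1$. The mapping is $1$-Lipschitz, and $\hat p_i(s)=0$ whenever $s_i\le\max_js_j-\frac32$.
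\end{proposition}

Sparsity does have an unavoidable cost for Top-$k$. If $\varphi'(0+)$ is finite, then \eqref{eq:psi} gives $\psi_k(1)=k\varphi(\frac1k)-2k\varphi(\frac1{2k})\to0$. Such a loss has no nontrivial Top-$k$ bound that is uniform in $k$ and $C$.

\section{Related Works}

\textbf{Consistency.} Order preservation as a route to consistency goes back to Zhang \cite{zhang}. It was developed for ranking in \cite{ravikumar,buffoni,calauzenes} and for Top-$k$ error in \cite{lapin,yang}. Ravikumar et al.\ \cite{ravikumar} characterize strongly NDCG-consistent surrogates through Bregman divergences. Calauz\`enes et al.\ \cite{calauzenes} treat general positional metrics and pass from calibration to uniform calibration, as our condition (c) does. Sufficient conditions for F-Y losses appear in \cite{blondel2019,wang,pu}. For symmetric $\Omega$, condition (d) is the classical strict Schur-convexity \cite{marshall}.

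\textbf{Regret bounds.} Convexifying a pointwise calibration function is the method of \cite{bartlett,steinwart}. The closest quantitative results are the square-root bounds for ranking \cite{ravikumar,calauzenes} and for F-Y losses \cite{blondel2019}, the Top-$k$ bounds of \cite{mao,cortes}, which also cover restricted hypothesis sets, and the Tsallis Pinsker inequality of \cite{beretta}. The square-root barrier in fixed dimension is known \cite{frongillo,bao}. Cao et al.\ \cite{cao} pass it using a nonsmooth regularizer and a tailored decoder, which lie outside our admissible class. Our bounds determine the joint dependence on the excess risk, the cutoff and the number of classes.

\section{Conclusion}

An F-Y loss is consistent for all positional metrics exactly when averaging two unequal probabilities lowers its regularizer. Among admissible losses, the strength of the guarantee is governed by $t\varphi''(t)$ at small $t$. This has two consequences for choosing a loss.
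\begin{itemize}
\item For a fixed cutoff, every admissible loss has a square-root bound independent of $C$.
\item For long rankings, Sparsemax and $\alpha$-Entmax have far weaker guarantees than Softmax. The loss of Proposition~\ref{prop:sparse} recovers the full-list DCG rate while remaining sparse.
\end{itemize}
These are worst-case population statements, and we make no empirical claims. Sharp rates for nonseparable regularizers and for $\alpha>2$ are not addressed.

\begin{thebibliography}{99}\small
\bibitem{bao} H. Bao and A. Takatsu. Proper losses regret at least 1/2-order. arXiv:2407.10417, 2024.
\bibitem{bartlett} P. Bartlett, M. Jordan and J. McAuliffe. Convexity, classification, and risk bounds. \emph{JASA}, 2006.
\bibitem{beretta} G. Beretta, T. Cesari and R. Colomboni. Generalized Pinsker inequality for Bregman divergences of negative Tsallis entropies. arXiv:2602.05744, 2026.
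\bibitem{blondel2019} M. Blondel. Structured prediction with projection oracles. \emph{NeurIPS}, 2019.
\bibitem{blondel2020} M. Blondel, A. Martins and V. Niculae. Learning with Fenchel--Young losses. \emph{JMLR}, 2020.
\bibitem{buffoni} D. Buffoni, C. Calauz\`enes, P. Gallinari and N. Usunier. Learning scoring functions with order-preserving losses and standardized supervision. \emph{ICML}, 2011.
\bibitem{calauzenes} C. Calauz\`enes, N. Usunier and P. Gallinari. Calibration and regret bounds for order-preserving surrogate losses in learning to rank. \emph{Machine Learning}, 2013.
\bibitem{cao} Y. Cao, H. Bao, L. Feng and B. An. Establishing linear surrogate regret bounds for convex smooth losses via convolutional Fenchel--Young losses. \emph{NeurIPS}, 2025.
\bibitem{cortes} C. Cortes, A. Mao, C. Mohri, M. Mohri and Y. Zhong. Cardinality-aware set prediction and top-$k$ classification. arXiv:2407.07140, 2024.
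\bibitem{frongillo} R. Frongillo and B. Waggoner. Surrogate regret bounds for polyhedral losses. \emph{NeurIPS}, 2021.
\bibitem{lapin} M. Lapin, M. Hein and B. Schiele. Loss functions for top-$k$ error: analysis and insights. \emph{CVPR}, 2016.
\bibitem{mao} A. Mao, M. Mohri and Y. Zhong. Top-$k$ classification and cardinality-aware prediction. arXiv:2403.19625, 2024.
\bibitem{marshall} A. Marshall, I. Olkin and B. Arnold. \emph{Inequalities: Theory of Majorization and Its Applications}. Springer, 2011.
\bibitem{martins} A. Martins and R. Astudillo. From softmax to sparsemax: a sparse model of attention and multi-label classification. \emph{ICML}, 2016.
\bibitem{peters} B. Peters, V. Niculae and A. Martins. Sparse sequence-to-sequence models. \emph{ACL}, 2019.
\bibitem{pu} Y. Pu, D. Lian and E. Chen. Is Softmax loss all you need? A principled analysis of Softmax-family loss. arXiv:2601.22745, 2026.
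\bibitem{ravikumar} P. Ravikumar, A. Tewari and E. Yang. On NDCG consistency of listwise ranking methods. \emph{AISTATS}, 2011.
\bibitem{sion} M. Sion. On general minimax theorems. \emph{Pacific J. Math.}, 1958.
\bibitem{steinwart} I. Steinwart. How to compare different loss functions and their risks. \emph{Constructive Approximation}, 2007.
\bibitem{wang} Y. Wang and C. Scott. Unified binary and multiclass margin-based classification. arXiv:2311.17778, 2023.
\bibitem{yang} F. Yang and S. Koyejo. On the consistency of top-$k$ surrogate losses. \emph{ICML}, 2020.
\bibitem{zhang} T. Zhang. Statistical analysis of some multi-category large margin classification methods. \emph{JMLR}, 2004.
\end{thebibliography}

\appendix

\section{Auxiliary Results}

Two facts hold for every regularizer. First, the definition of $\Omega^*$ gives
\begin{equation}\label{eq:test}
\cL(\eta,s)\ge\Omega(\eta)-\Omega(q)\qquad\text{if }q\in\Delta^C\text{ and }\langle s,q-\eta\rangle\ge0 .
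\end{equation}
Second, for $m\le C$ and $s\in\R^m$,
\begin{equation}\label{eq:pad}
\lim_{T\to\infty}\Omega^*(s,-T,\dots,-T)=\max_{p\in\Delta^m}\{\langle s,p\rangle-\Omega(p,0,\dots,0)\}.
\end{equation}
Indeed, the maximizers put mass $O(1/T)$ outside $[m]$, and $\Omega$ is continuous.

For admissible $\varphi$ and $x,z\in[0,1]$, define
\[
D(x,z)=\int_z^x(x-t)\varphi''(t)\,dt\in[0,\infty].
\]
For $z>0$ this equals $\varphi(x)-\varphi(z)-\varphi'(z)(x-z)$.

\begin{lemma}\label{lem:basic}
Let $\Omega$ be admissible.
\begin{enumerate}
\item[(i)] If $0<\kappa\le1$, $c\ge0$ and all arguments lie in $[0,1]$, then $D(\kappa x+c,\kappa z+c)\le\kappa D(x,z)$.
\item[(ii)] If $s$ is nonincreasing, so is $q=\hat p(s)$, and $\cL(\eta,s)\ge\sum_rD(\eta_r,q_r)$.
\item[(iii)] Let $\eta$ be supported on $[m]$, and call $\sum_{r\le m}D(\eta_r,1/m)=\Omega(\eta)-m\varphi(1/m)$ its \emph{cost}. If the cost is at most $\eps$, then $\Gamma_w(\eps)\ge\Reg_w(\eta,\id)$.
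\item[(iv)] For $0<\theta\le\frac12$ and $0\le\delta\le1$,
\[
\tfrac12\delta^2\theta h(\theta)\le D((1+\delta)\theta,\theta)+D((1-\delta)\theta,\theta)\le2\delta^2\theta h(\theta).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Change variables and use $\kappa^2\varphi''(\kappa t+c)\le\kappa^2\varphi''(\kappa t)\le\kappa\varphi''(t)$.

(ii) Suppose $s_i\ge s_j$ and $q_i<q_j$. Swapping these two entries of $q$ gives a second maximizer, contradicting strict convexity. The inequality is from \cite{blondel2020}. To verify it, write $\cL(\eta,s)=\Omega(\eta)-\Omega(q)-\langle s,\eta-q\rangle$. By optimality of $q$, the inner product is at most the directional derivative $\Omega'(q;\eta-q)$.

(iii) Take $s=0$ on $[m]$ and $s=-T$ elsewhere. By \eqref{eq:pad} and Jensen's inequality, $\cL(\eta,s)$ tends to the cost. The claim follows from continuity of $\Gamma_w$.

(iv) Since $\varphi''$ is nonincreasing, the first summand is at most $\frac12\delta^2\theta h(\theta)$ and the second is at least this value. With $x=(1-\delta)\theta$, the second equals $\int_x^\theta(1-x/t)h(t)\,dt\le\delta^2\theta h(\theta)$.
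\end{proof}

Admissible regularizers are symmetric. In pointwise bounds for them we therefore relabel the classes so that $\pi=\id$.

\section{Proofs of Main Results}

\subsection{Proofs of Theorem~\ref{thm:char} and Proposition~\ref{prop:counter}}\label{app:char}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Condition (c) implies (a) and (b) by the definitions.

\textbf{1. Each of (a) and (b) implies (d).} Let $\eta_i>\eta_j$. Any $s$ with $s_j\ge s_i$ is sorted by a permutation that puts $j$ before $i$. This permutation does not sort $\eta$, so some $R_k$ is positive. By \eqref{eq:abel} its DCG regret is positive too. Either hypothesis therefore gives
\[
0<\inf_{s:\,s_j\ge s_i}\cL(\eta,s)
=\Omega(\eta)+\max_{q\in\Delta^C}\ \inf_{s:\,s_j\ge s_i}\{\langle s,q-\eta\rangle-\Omega(q)\}.
\]
Here we used the minimax theorem \cite{sion} for a continuous convex--concave function on two convex sets, one of them compact. The inner infimum is $-\Omega(q)$ if $q=\eta+t(e_j-e_i)$ with $t\ge0$, and $-\infty$ otherwise. So $\eta$ does not minimize $\Omega$ on the chord of $\Delta^C$ through $\eta$ in direction $e_i-e_j$. The same holds for every point of the chord whose $i$-th and $j$-th entries differ. A minimizer exists, so $\eta^{ij}$ is the only one.

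\textbf{2. (d) implies (c).} Assume $W=w_1-w_C>0$, as otherwise the regret vanishes. Fix $0<t\le W$. If $\Reg_w\ge t$, then some $R_k\ge t/W$ by \eqref{eq:abel}. Hence there are $i,j$ with $s_j\ge s_i$ and $\eta_i-\eta_j\ge t/(CW)$. By \eqref{eq:test}, (d) and compactness,
\[
\cL(\eta,s)\ge\Omega(\eta)-\Omega(\eta^{ij})\ge c_t>0,
\]
where $c_t$ does not depend on $\eta$, $s$, $i$ or $j$. So $\Reg_w\le t+W\cL/c_t$ always, and $\Gamma_w(0+)\le t$.

\textbf{3. (d) implies (e).} Let $p=\hat p(s)$. If $s_j\ge s_i$ and $p_i>p_j$, then \eqref{eq:test} gives $0=\cL(p,s)\ge\Omega(p)-\Omega(p^{ij})>0$, which is impossible. Thus $s_j\ge s_i$ implies $p_j\ge p_i$. The mapping is WOP if it ever ties two distinct logits, and SOP otherwise. If a convex function on a chord is constant on a nondegenerate subsegment, every point of that subsegment is a minimizer. By (d), this cannot happen in direction $e_i-e_j$.

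\textbf{4. (e) implies (d).} Let $\eta$ have positive entries with $\eta_i>\eta_j$, and let $q$ lie strictly between $\eta$ and $\eta^{ij}$. Since $q$ is in the relative interior, $\Omega$ has a subgradient $s$ at $q$, and $q=\hat p(s)$. As $q_i>q_j$, order preservation forces $s_i\ge s_j$. Hence $\Omega(\eta)\ge\Omega(q)+\langle s,\eta-q\rangle\ge\Omega(q)$. By continuity, $\Omega(\eta)\ge\Omega(\eta^{ij})$ on all of $\Delta^C$, so $\eta^{ij}$ minimizes $\Omega$ on its chord. Equality with $\eta\neq\eta^{ij}$ would make $\Omega$ constant between the two points, which (e) excludes.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
The function $\Omega$ is continuous, convex and symmetric, and it vanishes on the relative boundary. Move from a boundary point a fraction $t$ of the way to the uniform vector. At most $C-1$ entries were zero, so the geometric mean becomes at least a positive multiple of $t^{(C-1)/C}$. For small $t$ this exceeds any linear change. Hence every maximizer of $\langle s,p\rangle-\Omega(p)$ has positive entries. The geometric mean is strictly concave on that part of the simplex, so the maximizer is unique and $\Omega^*$ is differentiable.

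If $s_i>s_j$ and $\hat p_i<\hat p_j$, a swap would increase the objective. So no inversion occurs. Every $p\in\Delta^C$ satisfies $p_1/(C-1)+\min_ip_i\le1/(C-1)$, with equality at the uniform vector, which also maximizes the geometric mean. Thus $\hat p(e_1/(C-1))$ is uniform, and $\hat p$ is WOP.

Finally take $\eta=e_{C-1}$ and $s=(0,\dots,0,-T)$. By \eqref{eq:pad}, $\cL(\eta,s)\to0$ as $T\to\infty$. The identity sorts $s$ and has $R_k=1$ for all $k\le C-2$. A vanishing perturbation of $s$ removes the ties.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:topk}}\label{app:topk}

The function $\psi_k$ is nondecreasing and convex, and it is lower semicontinuous by compactness. If $x$ is feasible for $\psi_k(t)$, comparing $[k]$ with $\{n-k+1,\dots,n\}$ shows $R_k(x,\id)\ge t$. Lemma~\ref{lem:basic}(iii) then gives the lower bound on $\Gamma_k$.

For the upper bound, by Jensen's inequality it suffices to prove $\cL(\eta,s)\ge\psi_k(t)$ when $s$ is nonincreasing and $t=R_k(\eta,\id)>0$. Write $\eta(A)=\sum_{r\in A}\eta_r$.

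\textbf{1. Reduction to a uniform reference.} Let $S$ index $k$ largest entries of $\eta$. Put $A=S\setminus[k]$ and $B=[k]\setminus S$, so that $t=\eta(A)-\eta(B)$. Let $i=|A|=|B|\le n-k$ and $m=k+i$. By continuity there is $\theta\in(0,1]$ with
\[
\sum_{r\le k}(\theta-\eta_r)_+=\sum_{r\in A}(\eta_r-\theta)_+ .
\]
On $[k]$ put $q_r=\max(\eta_r,\theta)$ and $z_r=\min(\eta_r,\theta)$. On $A$ put $q_r=\min(\eta_r,\theta)$ and $z_r=\max(\eta_r,\theta)$. Elsewhere put $q_r=\eta_r$.

The vector $q$ arises from $\eta$ by moving mass from $A$ into $[k]$, so \eqref{eq:test} applies. On $[k]\cup A$ we have $\{q_r,z_r\}=\{\eta_r,\theta\}$. Summing over this set gives
\[
\sum z_r=m\theta,\qquad \cL(\eta,s)\ge\sum\big(\varphi(z_r)-\varphi(\theta)\big)=\sum D(z_r,\theta).
\]
Let $\xi=\sum_{r\in A}(\theta-\eta_r)_+$. Then $m\theta\le1+\xi$ and $z(A)-z(B)\ge t+\xi$. Put $\kappa=1/(1+\xi)$, $c=1/m-\kappa\theta\ge0$ and $x_r=\kappa z_r+c$. This is a probability vector on $m$ points, and $x(A)-x(B)\ge(t+\xi)/(1+\xi)\ge t$. Lemma~\ref{lem:basic}(i) gives $\sum D(x_r,1/m)\le\cL(\eta,s)$.

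\textbf{2. From $m$ points to $n$ points.} Let $F$ be the nondecreasing step function on $[0,1]$ that takes the values $mx_r$ on $m$ equal cells. The quantity $\int_{1-a}^1F-\int_0^aF$ is nondecreasing in $a\in[0,\frac12]$, and it is at least $t$ at $a=i/m$. Also $i/m\le(n-k)/n\le\frac12$. So the vector $x'_r=\int_{(r-1)/n}^{r/n}F$ is feasible for $\psi_k(t)$. Jensen's inequality and Lemma~\ref{lem:basic}(i) with $\kappa=m/n$ yield
\[
\psi_k(t)\le\sum_{r\le n}D(x'_r,\tfrac1n)\le n\int_0^1D(\tfrac Fn,\tfrac1n)\le m\int_0^1D(\tfrac Fm,\tfrac1m)=\sum D(x_r,\tfrac1m)\le\cL(\eta,s).
\]

\textbf{3. The case $n=2k$.} Averaging $x$ within each half preserves the constraint and does not increase the objective. The objective is then increasing in the difference between the masses of the halves. This gives the formula in \eqref{eq:psi}. The two inequalities are Lemma~\ref{lem:basic}(iv) with $\theta=1/(2k)$. \qed

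\subsection{Proof of Theorem~\ref{thm:softmax}}\label{app:softmax}

Here $\cL(\eta,s)=\mathrm{KL}(\eta\|q)$ with $q=\hat p(s)$. Also $\Reg_w(\eta,\id)=\max_\sigma\sum_r\eta_r(w_{\sigma(r)}-w_r)$, where $\sigma$ ranges over permutations. The Gibbs variational formula gives
\[
\sup_\eta\{\lambda\Reg_w(\eta,\id)-\mathrm{KL}(\eta\|q)\}=\max_\sigma\ln\sum_rq_re^{\lambda(w_{\sigma(r)}-w_r)} .
\]
As $s$ ranges over nonincreasing vectors, $q$ ranges over positive nonincreasing probability vectors. Their closure is the convex hull of the uniform distributions on $[1],\dots,[C]$. The sum is linear in $q$, so we may take $q$ uniform on some $[m]$. By the rearrangement inequality, a best $\sigma$ then has $\sigma(r)=m+1-r$ for $r\le m$. Pairing $r$ with $m+1-r$ turns the exponentials into hyperbolic cosines. Hence
\[
\sup_{\eta,s,\pi}\{\lambda\Reg_w(\eta,\pi)-\cL(\eta,s)\}=\Lambda_w(\lambda),
\]
where $\pi$ sorts $s$. Taking expectations gives $\Gamma_w(\eps)\le(\eps+\Lambda_w(\lambda))/\lambda$.

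Conversely, let $a\ge0$ be the slope of a supporting line to the concave function $\Gamma_w$ at $\eps$. Every triple satisfies $\Reg_w-a\cL\le\Gamma_w(\eps)-a\eps$. For $a'>a$ and $\lambda=1/a'$, it follows that $(\eps+\Lambda_w(\lambda))/\lambda\le\Gamma_w(\eps)+(a'-a)\eps$. Let $a'\downarrow a$. \qed

\subsection{Proof of Theorem~\ref{thm:dcg}}\label{app:dcg}

Put $g_k=d_k-d_{k+1}$, and let $v$ be the positional metric with $v_r=(d_r-d_K)_+$. By \eqref{eq:abel},
\[
\Reg_{\mathrm{DCG}@K}=\Reg_v+d_KR_K,\qquad \Reg_v=\sum_{k<K}g_kR_k .
\]
Both parts are nonnegative, so $\Gamma_{\mathrm{DCG}@K}$ lies between the maximum and the sum of $\Gamma_v$ and $d_K\Gamma_K$. It remains to prove $\Gamma_v\asymp\Phi_K$.

Write $\Lg x=1+\log_2x$. On $[1,\infty)$ the function $d$ is convex and $-d'(x)\asymp1/(x\Lg^2x)$. Therefore $g_k\lesssim1/(k\Lg^2k)$, and for $1\le x\le y$,
\begin{equation}\label{eq:d}
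d(x)-d(y)\ \asymp\ \frac1{\Lg x}-\frac1{\Lg y}\ \lesssim\ \frac{(y/x)^{1/4}}{\Lg^2y}.
\end{equation}
For the last step, put $a=\log_2(y/x)$. Then $\Lg y\le(1+a)\Lg x$, so the middle expression is at most $a(1+a)/\Lg^2y$.

\subsubsection{Lower bound}

Fix $j\in[J]$, an integer $\ell\in[1,\ell_j]$ and $\delta\in(0,1]$. Put $a=2^{j-1}$ and $m=2^\ell a\le K$. Let $\eta$ spread mass $1-\delta$ uniformly on $[m]$ and mass $\delta$ uniformly on the last $a$ positions of $[m]$. Exchange the first $a$ positions with those last $a$ positions. Convexity of $d$ and \eqref{eq:d} give
\[
\Reg_v(\eta,\id)\ge\frac\delta a\sum_{r\le a}(d_r-d_{r+m-a})\ge\delta(d_a-d_m)\asymp\frac{\delta\ell}{j(j+\ell)}\ge\frac{\delta\ell}{2j^2}.
\]
If $\ell=1$, the cost of $\eta$ is at most $\delta^2h_j$ by Lemma~\ref{lem:basic}(iv). If $\delta=1$, the cost is
\[
a\varphi(1/a)-m\varphi(1/m)=\sum_{i=j}^{j+\ell-1}\big[2^{i-1}\varphi(2^{1-i})-2^i\varphi(2^{-i})\big]\le\sum_{i=j}^{j+\ell-1}h_i\le\ell h_j,
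\]
because each bracket is the cost at scale $i$ in the case $\ell=\delta=1$.

If $\eps\le h_j$, take $\ell=1$ and $\delta=\sqrt{\eps/h_j}$. Otherwise take $\delta=1$ and $\ell=\lfloor\min(\ell_j,\eps/h_j)\rfloor$. In both cases the cost is at most $\eps$, and the regret is at least a universal multiple of the $j$-th term of \eqref{eq:Phi}. Lemma~\ref{lem:basic}(iii) gives $\Gamma_v\gtrsim\Phi_K$.

\subsubsection{A weighted Pinsker inequality for DCG}

In the next lemma, $R_k(x,\id)=\sum_{r\le k}(x_{(r)}-x_r)$ is used for vectors that need not sum to $1$.

\begin{lemma}\label{lem:key}
Let $\varphi$ be admissible and $\theta_0>0$. Let $x,z\in[\theta_0,1]^n$ each have sum at most $1$, with $z$ nonincreasing. Suppose that for all $\theta\in[\theta_0,1]$,
\[
\Lg^{-4}(1/\theta)\le H_4\,h(\theta),\qquad \Lg^{-2}(1/\theta)\le H_2\,h(\theta).
\]
Then, with $\mathcal D=\sum_rD(x_r,z_r)$,
\[
\sum_{k<n}g_kR_k(x,\id)\ \lesssim\ \sqrt{H_4\mathcal D}+H_2\mathcal D .
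\]
\end{lemma}

\begin{proof}
\textbf{1. Charging the regret to items.} Let $\rho(r)$ be the position of $r$ in a fixed decreasing sort of $x$. The sets $\{r:\rho(r)\le k<r\}$ and $\{r:r\le k<\rho(r)\}$ have equal size, so
\[
R_k(x,\id)=\sum_{r:\,\rho(r)\le k<r}(x_r-z_k)+\sum_{r:\,r\le k<\rho(r)}(z_k-x_r).
\]
In the first sum $z_k\ge z_r$, so $x_r-z_k\le(x_r-z_r)_+$. In the second $z_k\le z_r$, so $z_k-x_r\le(z_k/z_r)(z_r-x_r)_+$. Summing with weights $g_k$ gives
\begin{equation}\label{eq:charge}
\sum_{k<n}g_kR_k\le\sum_{r:\,x_r>z_r}(x_r-z_r)(d_{\rho(r)}-d_r)_+
+\sum_{r:\,x_r<z_r}(z_r-x_r)\sum_{k=r}^{n-1}g_k\frac{z_k}{z_r}.
\end{equation}

\textbf{2. A smoothed rank.} Put $p_r=\max(x_r,z_r)$. For $0<\theta\le1$ define
\[
N(\theta)=\theta^{-1/2}+\sum_r\min\big\{(p_r/\theta)^{1/2},(p_r/\theta)^2\big\}.
\]
This function is continuous, piecewise smooth and decreasing. It has four further properties.
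\begin{enumerate}
\item[(N1)] $N(\theta)\ge\#\{r:p_r\ge\theta\}$. Hence $N(x_r)\ge\rho(r)$ and $N(z_r)\ge r$.
\item[(N2)] $N(\theta)\ge\theta^{-1/2}\ge1$. Hence $\Lg N(\theta)\ge\frac12\Lg(1/\theta)$.
\item[(N3)] $\theta^2N(\theta)$ is nondecreasing. Hence $-N'/N\le2/\theta$ almost everywhere.
\item[(N4)] $\int_0^1N\le2+3\sum_rp_r\le8$.
\end{enumerate}
Let $i_r=\rho(r)$ if $x_r>z_r$, and $i_r=r$ otherwise. Put $N_r=N(p_r)$, so that $i_r\le N_r$, and set
\[
b_r=\frac{(N_r/i_r)^{1/4}}{\Lg^2(1/p_r)}.
\]

\textbf{3. Items with $x_r>z_r$.} By (N1),
\[
(d_{\rho(r)}-d_r)_+\le\big[d(i_r)-d(N_r)\big]+\big[d(N(x_r))-d(N(z_r))\big].
\]
The first bracket is $\lesssim b_r$ by \eqref{eq:d} and (N2). By (N2) and (N3), the second is
\[
\int_{z_r}^{x_r}d'(N(\theta))N'(\theta)\,d\theta\lesssim\int_{z_r}^{x_r}\frac{d\theta}{\theta\Lg^2(1/\theta)}\le H_2\int_{z_r}^{x_r}\varphi''(\theta)\,d\theta .
\]
Both $x_r-\theta$ and $\varphi''(\theta)$ are nonincreasing in $\theta$. Chebyshev's integral inequality therefore gives $(x_r-z_r)\int_{z_r}^{x_r}\varphi''\le2D(x_r,z_r)$. So this item contributes $\lesssim(x_r-z_r)b_r+H_2D(x_r,z_r)$ to \eqref{eq:charge}.

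\textbf{4. Items with $x_r<z_r$.} Let $k_0=\lceil N_r\rceil$, so that $r\le k_0\le2N_r$. In the inner sum of \eqref{eq:charge}, the terms with $k<k_0$ total at most $d_r-d_{k_0}\lesssim b_r$. For $k_0\le k<n$, (N1) and (N3) give $k\le N(z_k)\le N_r(z_r/z_k)^2$. These terms therefore total at most
\[
\sum_{k\ge k_0}g_k\sqrt{N_r/k}\lesssim\frac{\sqrt{N_r}}{\Lg^2N_r}\sum_{k\ge k_0}k^{-3/2}\lesssim\frac1{\Lg^2N_r}\lesssim b_r .
\]
Together, Steps 3 and 4 give
\begin{equation}\label{eq:mid}
\sum_{k<n}g_kR_k\lesssim\sum_r|x_r-z_r|\,b_r+H_2\mathcal D .
\end{equation}

\textbf{5. Summing over items.} Since $\varphi''$ is nonincreasing, $D(x_r,z_r)\ge\frac12\varphi''(p_r)(x_r-z_r)^2$. By Cauchy--Schwarz,
\[
\Big(\sum_r|x_r-z_r|\,b_r\Big)^2\le2\mathcal D\sum_r\frac{p_rb_r^2}{h(p_r)}\le2H_4\mathcal D\sum_rp_r\sqrt{N_r/i_r}.
\]
As $N$ is decreasing, $p_r\sqrt{N_r}\le\int_0^{p_r}\sqrt{N}$. If $p_r\ge\theta$, then $i_r\le N(\theta)$. Each integer occurs at most twice among the $i_r$. Hence
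\[
\sum_rp_r\sqrt{N_r/i_r}\le\int_0^1\sqrt{N(\theta)}\sum_{r:\,p_r\ge\theta}i_r^{-1/2}\,d\theta\le4\int_0^1N\le32 .
\]
Substituting into \eqref{eq:mid} proves the lemma.
\end{proof}

\subsubsection{Upper bound}

Fix $\eps$ and write $\Phi=\Phi_K(\eps)$. Let $j_0$ be the least $j\in[J]$ for which the minimum in \eqref{eq:Phi} equals $\ell_j$, and put $j_0=J+1$ if there is none. If $j_0=1$, then $\Reg_v\le1\le\Phi$. So assume $j_0\ge2$, and put $n_0=\min(K,2^{j_0})$ and $\theta_0=1/(4n_0)$.

\textbf{1. Cutoffs $k\ge n_0$.} Their contribution to $\Reg_v$ is at most $d_{n_0}-d_K$. This is zero if $j_0=J+1$. Otherwise \eqref{eq:d} gives
\[
d_{n_0}-d_K\lesssim\frac1{j_0+1}-\frac1{J+2}\le\frac{\ell_{j_0}}{j_0^2}\le\Phi .
\]

\textbf{2. Curvature above $\theta_0$.} For $j<j_0$, the definitions of $\Phi$ and $j_0$ give
\[
j^{-4}\le(\Phi^2/\eps)\,h_j,\qquad j^{-2}\le(\Phi/\eps)\,h_j .
\]
Given $\theta\in[\theta_0,1]$, take $j=\min(\lfloor\Lg(1/\theta)\rfloor,\,j_0-1)$. Then $1\le j\le\Lg(1/\theta)$ and $\theta\ge2^{-j}/8$. Admissibility gives $h(\theta)\ge h(2^{-j}/8)\ge h_j/8$. So the curvature hypotheses of Lemma~\ref{lem:key} hold with $H_4=8\Phi^2/\eps$ and $H_2=8\Phi/\eps$.

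\textbf{3. Cutoffs $k<n_0$.} Take any $\eta$ and any nonincreasing $s$, and let $q=\hat p(s)$. Let $S$ be the union of $[n_0]$ and the indices of $n_0$ largest entries of $\eta$, listed in increasing order of index. For $r\in S$ put
\[
x_r=\eta_r/2+\theta_0,\qquad z_r=q_r/2+\theta_0 .
\]
Since $|S|\le2n_0$, both vectors have sum at most $1$. By Lemma~\ref{lem:basic}(i) and (ii), $z$ is nonincreasing and $\mathcal D\le\cL(\eta,s)$. For $k<n_0$ we have $R_k(\eta,\id)=2R_k(x,\id)$. Lemma~\ref{lem:key} and Step 1 now give
\[
\Reg_v(\eta,\id)\lesssim\Phi\Big(1+\sqrt{\cL(\eta,s)/\eps}+\cL(\eta,s)/\eps\Big).
\]
Taking expectations under $\E\cL\le\eps$ yields $\Gamma_v(\eps)\lesssim\Phi$. This completes the proof of Theorem~\ref{thm:dcg}. \qed

\subsection{Proofs for Section~\ref{sec:sparse}}\label{app:cor}

Put $y_j=\eps/h_j$. Taking the supremum over $C$ in Theorem~\ref{thm:dcg} gives
\begin{equation}\label{eq:inf}
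\Gamma_\infty(\eps)\asymp\sup_{j\ge1}T_j,\qquad T_j=j^{-2}\min\{j,\max(\sqrt{y_j},y_j)\}.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:entmax}]
Let $\beta=\alpha-1$ and $\nu=\log_2(1/\eps)$, so that $y_j=\eps2^{\beta j}$. The function $j\mapsto2^{\beta j/2}/j^2$ is log-convex, so its maximum on an interval is at an endpoint.

\textbf{1. Fixed $C$.} If $\eps\le C^{-\beta}$, then $y_j\le1$ for all $j\le J=\lfloor\log_2C\rfloor$. Thus $\Phi_C(\eps)=\sqrt\eps\max(2^{\beta/2},2^{\beta J/2}/J^2)$, which is the first claim.

\textbf{2. Worst case over $C$.} Let $\eps\le\frac12$, so that $\nu/\beta\ge1$. For $j\ge\nu/\beta$ we have $T_j\le1/j\le\beta/\nu$. For $j\le\nu/\beta$ we have $y_j\le1$, and log-convexity gives $T_j\le\max(\sqrt{2\eps},\beta^2/\nu^2)$. This proves the upper bound.

For the lower bound, $T_1\ge\sqrt\eps$. If $\beta/\nu\ge\sqrt\eps$, take $j=\lceil2\nu/\beta\rceil\le3\nu/\beta\le3/\sqrt\eps$. Then $y_j\ge1/\eps\ge j/3$, so $T_j\ge1/(3j)\ge\beta/(9\nu)$.

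\textbf{3. The leading constant.} Let $a=\lceil(\alpha\beta\eps)^{-1/\beta}\rceil$, and let $\eta$ be uniform on the last $a$ of $C$ positions. Its cost is $(a^{-\beta}-C^{-\beta})/(\alpha\beta)\le\eps$, and its regret is at least $d_a-d_{C-a+1}$. Letting $C\to\infty$ gives $\Gamma_\infty(\eps)\ge d_a=(\beta+o(1))/\nu$.

For the reverse inequality, take $n=\lceil(\eps\nu^4)^{-1/\beta}\rceil$. Adding classes of probability zero and using \eqref{eq:pad} shows that $\Gamma_{\mathrm{DCG}}$ is nondecreasing in $C$, so we may assume $C\ge2n$. For $k<n$, Theorem~\ref{thm:topk} gives $\Gamma_k(\eps)\le2\sqrt{(2n)^\beta\eps}=O(\nu^{-2})$. By \eqref{eq:abel},
\[
\Gamma_\infty(\eps)\le d_n+O(\nu^{-2})=(\beta+o(1))/\nu .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
If $y\le1$, then $\sqrt y\le y^\gamma\le j^{1-\gamma}y^\gamma$. If $y\ge1$, then $\min(j,y)\le j^{1-\gamma}y^\gamma$. Hence $T_j\le\eps^\gamma(j^{1+1/\gamma}h_j)^{-\gamma}$, with equality at $\eps=jh_j$. Now apply \eqref{eq:inf}. The last assertion is the case $\gamma=\frac12$, since $h$ is monotone between dyadic points.
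\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sparse}]
With $u=\ln(1/t)\ge0$, we have $h(t)=(1+u/3)^{-3}$ and $\ln\varphi''(t)=u-3\ln(1+u/3)$. The first is decreasing in $u$ and the second is nondecreasing in $u$. So $\varphi$ is admissible and $\varphi''\ge1$. Thus $\Omega$ is $1$-strongly convex and $\hat p$ is $1$-Lipschitz in the Euclidean norm.

Since $h_j\ge(2j)^{-3}$, Corollary~\ref{cor:threshold} gives $\Gamma_\infty(\eps)\lesssim\sqrt\eps$, and always $\Gamma_\infty\le1$. The matching lower bound is $T_1\ge\min\{1,\sqrt\eps\}$.

Finally, $\varphi'(0+)=0$. The optimality conditions therefore read $\varphi'(\hat p_i)=s_i-\tau$ where $\hat p_i>0$, and $s_i\le\tau$ where $\hat p_i=0$. Inverting $\varphi'$ gives the stated formula. The sparsity claim follows from $\max_js_j-\tau\le\varphi'(1)=\frac32$.
\end{proof}

\end{document}
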